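# Mode Competition and Mean First Passage Time in Periodic Attractors at Arbitrary Common Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching between periodic attractors is studied in the amplitude equations of $n$ incommensurate modes that share one sigmoid non-linearity (smooth, odd, bounded, and strictly concave on the positive axis). The non-linearity is not truncated. It is proved that the strongest mode always has a larger effective gain than the second strongest. When the modes have a common linear gain above threshold, this determines the attractors for every $n$ and every gain: they are the pure modes, and the initially strongest mode wins. In the Langevin limit, the cheapest escape then follows a valley through a saddle point between two pure modes, as Priel conjectured, and the mean first passage time is obtained with its prefactor. Near threshold the saddle involves two modes, provided the sigmoid has a cubic term. At high gain and $n\ge3$ it involves at least three, so two-mode models overestimate the barrier. An example shows that, for general sigmoids, some restriction on the gains is necessary.

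## 1. Introduction

Competition between oscillation modes, and the mean first passage time (MFPT) from one mode to another, arise in electronic oscillators [4], lasers [5], driven resonators [6] and neural networks with a feedback loop [2, 3]. The usual description keeps the linear and cubic terms of the amplitude equations. Mixed states can then be listed explicitly, and they are unstable if the cross-saturation is strong enough (see [7] for a recent instance).

Priel [1], following Priel, Kanter and Kessler [2], estimated the MFPT for two modes in this approximation. His analysis rests on three expectations:

- Without noise, only one mode survives.
- In any dimension, the escape follows a valley through a saddle point between two neighbouring attractors.
- The weakly non-linear limit already shows most features of the full problem.

Far from threshold none of this is automatic. Replacing the sinusoids by random signs gives the Hopfield model, where mixtures of three patterns become attractors at high gain [8, 9]. Instability results for other kinds of units concern symmetric mixtures, or are numerical [10, 11]. For sinusoids, the effective gains are the describing functions of control theory [12]. Sollfrey [13] computed them for three and four signals in a hard limiter and found that weak signals are sometimes enhanced. Thus the stronger of two modes does not always suppress the weaker.

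Here it is shown that suppression always holds between the *two strongest* modes, whatever the number and sizes of the others. For modes of equal linear gain this proves the first two expectations at every gain. The third fails in one respect: at high gain, a third mode takes part in the transition.

The closest inequalities known to me compare moments of sums of uniform variables, and rely on unimodality [14, 15]. A sinusoid has a density that peaks at its end points, so that argument is not available. The idea of writing a law as a mixture of uniform laws is kept, but the intervals are allowed to be off centre by a controlled amount. The only numerical input consists of four values of complete elliptic integrals. Once the landscape is known, the MFPT follows by the variational method of [16], which was applied to degenerate saddles in [17].

## 2. The Model

A *sigmoid* is a smooth, odd, bounded function $g$ with bounded derivatives, such that
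$$g'(0)=1,\qquad g''(x)<0\quad\text{for }x>0 .$$
It follows that $g'>0$. Examples are $\tanh$ and $\arctan$.

Let $n\ge2$ and $u=\sum_{k=1}^nA_k\cos\theta_k$. For incommensurate frequencies, time averages equal averages $\langle\cdot\rangle$ over independent uniform phases. The $k$th Fourier amplitude of the output $g(u)$ is
$$2\langle g(u)\cos\theta_k\rangle=A_kG_k(A),\qquad G_k(A)=2\langle g'(u)\sin^2\theta_k\rangle ,$$
by integration by parts. We call $G_k$ the *effective gain* of mode $k$. Feeding the output back with linear gain $\lambda>1$ gives the map
$$A_k\mapsto(1-\tau)A_k+\tau\lambda A_kG_k(A),\qquad 0<\tau\le1. \tag{1}$$
For $\tau=1$ this is the amplitude map of [1, 2] with equal gains, before its truncation at third order. It has the form $A\mapsto A-\tau\nabla U(A)$, where
$$U(A)=\tfrac12|A|^2-2\lambda H(A),\qquad H(A)=\langle\Phi(u)\rangle,\qquad\Phi(x)=\int_0^xg .$$
The potential $U$ is invariant under permutations and sign changes of the amplitudes.

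As in [1], the noise acts additively on the real amplitudes. Gaussian noise of variance $\tau\epsilon$ per step gives, as $\tau\to0$, the Langevin equation
$$dA=-\nabla U(A)\,dt+\sqrt\epsilon\,dB . \tag{2}$$

With two further independent phases $\theta,\phi$, define
$$X=\sum_{k\ge3}A_k\cos\theta_k,\qquad r^2=A_1^2+A_2^2+2A_1A_2\cos\phi,$$
$$S(A)=-\tfrac23\big\langle g'''(r\cos\theta+X)\sin^4\theta\,\sin^2\phi\big\rangle. \tag{3}$$

**Theorem 1.** *For every sigmoid and every $n$,*
$$G_1-G_2=(A_1^2-A_2^2)\,S(A).$$
*If $A_1>0$, $A_1\ge A_2\ge0$ and $A_2\ge|A_k|$ for all $k\ge3$, then $S(A)>0$.*

The function $G_1(a,0,\dots,0)$ decreases strictly from $1$ to $0$ for $a\ge0$. It therefore equals $1/\lambda$ at a single point $A_*>0$. The $2n$ fixed points $\pm A_*e_j$ are the *pure states*.

**Theorem 2.** *Let $\lambda>1$. For the map (1), and for the flow $\dot A=-\nabla U$, the basin of $\pm A_*e_j$ is exactly the cone*
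$$\{A:\ \pm A_j>|A_k|\text{ for all }k\ne j\}.$$
*The pure states are non-degenerate minima of $U$. At every other fixed point, the Hessian of $U$ has a negative eigenvalue.*

These cones cover all initial conditions except a null set. Let $D$ be the basin of $P=A_*e_1$. Let $\Sigma$ be the set where $U$ attains its minimum $U_\Sigma$ on $\partial D$, and put $\Delta=U_\Sigma-U(P)$. For $y\in\partial D$, permute the coordinates and change their signs so that $y_1=y_2$, and set $\omega(y)=2\lambda y_1^2S(y)$.

**Theorem 3.** *Let $\lambda>1$.*

*(a) Every $Z\in\Sigma$ is a fixed point with exactly two coordinates of maximal modulus. Its Hessian has exactly one negative eigenvalue, $-\omega(Z)$. The two branches of its unstable manifold under the flow end at the two corresponding pure states. The branch ending at $P$, run backwards, is an escape path of least action for (2).*

*(b) The MFPT of (2) from $P$ to $\partial D$ satisfies, as $\epsilon\to0$,*
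$$T=(1+o(1))\,\frac{\int_De^{-2U/\epsilon}\,dA}{\sqrt{\epsilon/\pi}\,\int_{\partial D}\sqrt{\omega(y)}\,e^{-2U(y)/\epsilon}\,dy}. \tag{4}$$
*In particular, $\epsilon\ln T\to2\Delta$.*

No non-degeneracy of $\Sigma$ is assumed. If its points are non-degenerate, Laplace's method turns (4) into
$$T^{-1}\sim\frac{e^{-2\Delta/\epsilon}}\pi\sum_{Z\in\Sigma}\omega(Z)\sqrt{\frac{\det\nabla^2U(P)}{|\det\nabla^2U(Z)|}} .$$

**Theorem 4.** *(a) If $g'''(0)<0$, there is $\lambda_0(g)>1$ such that, for $1<\lambda<\lambda_0$ and every $n$, each $Z\in\Sigma$ has exactly two non-zero amplitudes.*

*(b) For every sigmoid there is $\lambda_1(g)$ such that, for $\lambda>\lambda_1$ and every $n\ge3$, each $Z\in\Sigma$ has at least three non-zero amplitudes. The barrier $\Delta$ is then strictly lower than for $n=2$.*

Unequal gains are treated in section 4.5.

## 3. Competition between the two strongest modes

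### 3.1 Reduction to a kernel

Write $a=A_1$ and $b=A_2$, and suppose first that $a,b>0$. Put
$$\varphi(z)=\langle\Phi(z+X)\rangle,\qquad\Psi(I)=\langle\varphi(\sqrt I\cos\theta)\rangle .$$
The first two modes add up to one sinusoid of amplitude $r$, so $H=\langle\Psi(r^2)\rangle$. Since $G_1=2\partial_aH/a$ and $G_2=2\partial_bH/b$,
$$G_1-G_2=4\Big(\frac ba-\frac ab\Big)\langle\Psi'(r^2)\cos\phi\rangle=-8(a^2-b^2)\langle\Psi''(r^2)\sin^2\phi\rangle .$$
The last step is an integration by parts in $\phi$. Integrating by parts in $\theta$ gives
$$\Psi''(I)=\frac1{4\pi I^2}\int\varphi'''(z)\,z\sqrt{(I-z^2)_+}\,dz=\frac1{12}\big\langle\varphi''''(\sqrt I\cos\theta)\sin^4\theta\big\rangle. \tag{5}$$
The second form proves the identity in Theorem 1, which extends to all $A$ by continuity and symmetry. If $b=0$ and $X=0$, the first form gives $S=-4\Psi''(a^2)>0$.

Now let $a\ge b>0$, and put $s=a+b$ and $\delta=a-b$. Changing variables from $\phi$ to $I=r^2$, the first form of (5) gives
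$$S=\frac1{2\pi^2a^2b^2}\int_{-\infty}^\infty\big(-g''(x)\big)\,\langle h(x+X)\rangle\,dx, \tag{6}$$
where
$$h(z)=z\int_{\delta^2}^{s^2}\sqrt{(I-z^2)_+}\,\sqrt{(I-\delta^2)(s^2-I)}\;\frac{dI}{I^2}.$$
The kernel $h$ is odd, absolutely continuous and compactly supported, and it is non-negative on $[0,\infty)$. It is enough to prove that
$$\langle h(x+X)\rangle\ge0\qquad\text{for all }x>0. \tag{7}$$
Indeed, the left side is odd and continuous in $x$. It does not vanish identically, because its first moment is $\int zh(z)\,dz>0$. So (6) and (7) give $S>0$.

Statement (7) does not involve $g$ and is invariant under scaling. For the rest of section 3 we therefore take
$$b=1,\qquad s=a+1,\qquad\delta=a-1,\qquad|A_k|\le1\quad(k\ge3).$$

### 3.2 Shape of the kernel

For $0<t<1$, let $R=(\cos^2\phi+t^2\sin^2\phi)^{1/2}$. Define the complete elliptic integrals $\mathsf K=\int_0^{\pi/2}R^{-1}d\phi$ and $\mathsf E=\int_0^{\pi/2}R\,d\phi$, and put
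$$q(t)=(1+2t^2)\mathsf K-3\mathsf E .$$

**Lemma 1.** *The function $q$ is convex on $(0,1)$, decreasing on $(0,\frac12]$ and positive on $(0,\frac9{40}]$. Moreover $q>-0.42$.*

*Proof.* The standard derivatives are
$$\mathsf K'=\frac{t^2\mathsf K-\mathsf E}{t(1-t^2)},\qquad\mathsf E'=\frac{t(\mathsf K-\mathsf E)}{1-t^2}.$$
They give
$$q'=2t\mathsf K-\frac{\mathsf E}t,\qquad q''=\frac{\mathsf K-\mathsf E}{1-t^2}+\frac{\mathsf E}{t^2}\ge\frac\pi4+1 .$$
To four decimals:

| $t$ | $\mathsf K$ | $\mathsf E$ |
|---|---|---|
| $9/40$ | 2.9024 | 1.0611 |
| $1/2$ | 2.1565 | 1.2111 |

Hence $q(\frac9{40})>0.01$, $q(\frac12)>-0.399$ and $-0.266<q'(\frac12)<0$. The bound on $q''$ then gives $q>-0.399-0.266^2/3.57>-0.42$. ∎

**Lemma 2.**

*(i) The derivative $h'$ is non-increasing on $(0,1]$, and $h'\ge-1.68\sqrt a$ everywhere.*

*(ii) If $a\le3.1$, then $h(1)>\sqrt a$.*

*(iii) If $\alpha<\beta$ and $|\alpha+\beta|/2\le\max(\frac9{20},\frac\delta2)$, then $h(\beta)\ge h(\alpha)$.*

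*Proof.* For $0\le\eta\le s^2$ define
$$h_\eta(z)=z\int_\eta^{s^2}\sqrt{(I-z^2)_+}\,\sqrt{s^2-I}\;I^{-3/2}\,dI .$$
Then $h$ is the integral $h_0$ with the extra weight $\psi(I)=\sqrt{(1-\delta^2/I)_+}$. This weight is non-decreasing, and $\psi(s^2)=2\sqrt a/s$. So $h$ is a positive combination of the $h_\eta$ with total weight $2\sqrt a/s$.

Differentiate $h_0$ and substitute $I=s^2R^2$, with $t=z/s$. Since $\int_0^{\pi/2}R^{-3}d\phi=\mathsf E/t^2$,
$$h_0'(z)=2s\int_0^{\pi/2}\frac{(R^2-2t^2)(1-R^2)}{R^3}\,d\phi=2s\,q(z/s),\qquad0<z<s. \tag{8}$$

(i) The function $h_\eta$ is $C^1$ on $(0,\infty)$ and equals $h_0$ for $z\ge\sqrt\eta$. It is concave on $[0,\sqrt\eta]$, because $z\sqrt{I-z^2}$ is concave on $[0,\sqrt I]$. By (8) and Lemma 1, $h_\eta'$ is therefore non-increasing on $(0,s/2]$ and at least $-0.84s$ everywhere. Since $s\ge2$, taking the positive combination proves (i).

(ii) Let $m_+=\max(1,\delta)$ and $m_-=\min(1,\delta)$. Consider the weight $I^{-1}\sqrt{(I-m_+^2)(s^2-I)}$ on $[m_+^2,s^2]$. Elementary integration shows that its mass is $\frac\pi2(s-m_+)^2$. After normalization, $I$ has mean $(s+m_+)^2/4$, and $I/(I-m_+^2)$ has mean $(s+m_+)/(s-m_+)$.

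The value $h(1)$ is the integral of $[I^2/(I-m_-^2)]^{-1/2}$ against this weight. Also,
$$\frac{I^2}{I-m_-^2}\le I+\frac{m_-^2I}{I-m_+^2}.$$
Jensen's inequality therefore gives
$$h(1)\ge\frac\pi2(s-m_+)^2\Big[\frac{(s+m_+)^2}4+m_-^2\,\frac{s+m_+}{s-m_+}\Big]^{-1/2}.$$

For $1\le a\le2$, the bracket is
$$\frac{(a+2)^2}4+\frac{(a-1)^2(a+2)}a\le\frac{3a(a+2)}4\le\frac{9a^2}4,$$
so $h(1)\ge\pi a/3>\sqrt a$. For $2\le a\le3.1$, the bound reads $h(1)\ge2\pi/\sqrt{a^2+a}$. This exceeds $\sqrt a$, since $a^2(a+1)\le39.401<4\pi^2$.

(iii) By oddness, assume $\alpha+\beta\ge0$. If $\alpha\le0$, then $h(\alpha)\le0\le h(\beta)$. So let $\alpha>0$, and put $I_0=\alpha^2+\beta^2$. The difference
$$\beta\sqrt{(I-\beta^2)_+}-\alpha\sqrt{(I-\alpha^2)_+}$$
is non-positive for $I\le I_0$ and non-negative for $I\ge I_0$. Since $\psi$ is non-decreasing,
$$h(\beta)-h(\alpha)\ge\psi(I_0)\,[h_0(\beta)-h_0(\alpha)].$$
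If $\alpha+\beta\le\delta$, then $\psi(I_0)=0$. If $\alpha+\beta\le\frac9{10}$, the convexity of $q$ gives
$$h_0(\beta)-h_0(\alpha)\ge2s(\beta-\alpha)\,q\Big(\frac{\alpha+\beta}{2s}\Big),$$
which is positive by Lemma 1. ∎

### 3.3 Adding one sinusoid

**Lemma 3.** *Let $V$ be uniform on $[y-v,y+v]$ and independent of $\theta$, where $0<v\le y\le\frac7{12}$. Then*
$$\Pr(|\cos\theta+V|\le t)\ge\frac{2t}\pi\qquad\text{for }0\le t\le1 .$$

*Proof.* Extend $\arcsin$ by the constants $\pm\pi/2$ outside $[-1,1]$. Define the odd function
$$F(\ell)=\arcsin(\ell+y)+\arcsin(\ell-y)-2\ell .$$
The distribution function of $\cos\theta$ is $\frac12+\frac1\pi\arcsin$, so
$$\pi\Pr(|\cos\theta+V|\le t)-2t=\frac1{2v}\int_{t-v}^{t+v}F=\frac1{2v}\int_{|t-v|}^{t+v}F. \tag{9}$$
Two elementary facts are used. First, if $\ell,w\ge0$ and $\ell+w\le1$, then
$$\arcsin(\ell+w)+\arcsin(\ell-w)\ge2\arcsin\ell,$$
because the left side is non-decreasing in $w$. Second, three terms of the Taylor series give
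$$\arcsin\tfrac5{12}>0.4296>2-\tfrac\pi2 .$$

We claim that $F\ge0$ on $[0,1]$. If $\ell+y\le1$, this follows from the first fact. Otherwise $\ell>\frac5{12}$ and
$$F(\ell)\ge\tfrac\pi2+\arcsin(\ell-\tfrac7{12})-2\ell .$$
The right side decreases on $[\frac5{12},1]$ and is positive at $\ell=1$ by the second fact. This proves the claim.

Next, for $0\le w\le y$,
$$F(1-w)+F(1+w)=\pi-4+\arcsin(1-y-w)+\arcsin(1-y+w)\ge\pi-4+2\arcsin(1-y)>0 .$$

If $t+v\le1$, the claim shows that (9) is non-negative. Otherwise put $w=t+v-1\le y$. The range of integration splits into $[|t-v|,1-w]\subset[0,1]$ and $[1-w,1+w]$, and both parts contribute non-negatively. ∎

**Lemma 4.** *Let $a\le3.1$ and $0<c\le1$, and put $\tilde h(z)=\langle h(z+c\cos\theta)\rangle$. If $\alpha<\beta$ and $|\alpha+\beta|/2\le\frac7{12}c$, then $\tilde h(\beta)\ge\tilde h(\alpha)$.*

*Proof.* By oddness, assume $\alpha+\beta\ge0$. Suppose first that $\alpha\ge0$. Let $W=c(\cos\theta+V)$, with $V$ uniform on $[\alpha/c,\beta/c]$. Then
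$$\tilde h(\beta)-\tilde h(\alpha)=(\beta-\alpha)\langle h'(W)\rangle .$$
By Lemma 3 and $c\le1$, we have $\Pr(|W|\le t)\ge2t/\pi$ for $t\le1$.

Put $M=1.68\sqrt a$. By Lemma 2(i), the even function $h'+M$ is non-negative, and it is non-increasing on $(0,1]$. Its restriction to $[-1,1]$ is thus a positive combination of indicators of intervals $[-t,t]$ with $t\le1$. Hence
$$\langle h'(W)\rangle+M\ge\frac2\pi\int_0^1(h'+M)=\frac2\pi\big(h(1)+M\big).$$
By Lemma 2(ii),
$$\pi\langle h'(W)\rangle\ge\big[2-1.68(\pi-2)\big]\sqrt a>0 .$$

Taking $\alpha=0$ shows that $\tilde h\ge0$ on $[0,c]$. On $[c,\infty)$ the same holds because $h\ge0$ on $[0,\infty)$. So if $\alpha<0$, then $\tilde h(\alpha)\le0\le\tilde h(\beta)$. ∎

### 3.4 Sums of sinusoids

Let $\mathcal C(L)$ be the class of mixtures of uniform laws on intervals whose midpoints lie in $[-L,L]$. Points count as intervals, so $c\cos\theta\in\mathcal C(c)$.

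The convolution of two uniform laws has a symmetric trapezoidal density, which is a mixture of concentric uniform laws. Therefore a sum of independent variables from $\mathcal C(L)$ and $\mathcal C(L')$ belongs to $\mathcal C(L+L')$.

The next lemma shows that two sinusoids of similar size have much smaller offsets than this rule suggests.

**Lemma 5.** *For $c\ge d>0$, the sum $c\cos\theta+d\cos\theta'$ belongs to $\mathcal C(c)$. If $d\ge c/4$, it belongs to $\mathcal C(\frac{25}{24}(c-d))$.*

*Proof.* Let $\mathsf M$ be the arithmetic–geometric mean. For $z_1>z_2>z_3>z_4$, the classical evaluation of a complete elliptic integral [19] is
$$\int_{z_3}^{z_2}\frac{dz}{\sqrt{\prod_i|z-z_i|}}=\frac\pi{\mathsf M\big(\sqrt{(z_1-z_3)(z_2-z_4)},\sqrt{(z_1-z_2)(z_3-z_4)}\big)} .$$
Put $\rho=c-d$ and $p=4cd$. The density $f$ of the sum is $\pi^{-2}$ times such an integral, with roots $\pm d$ and $x\pm c$. Thus
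$$\frac1{\pi f(x)}=\begin{cases}\mathsf M\big(\sqrt{p+\rho^2-x^2},\sqrt{\rho^2-x^2}\big),&|x|<\rho,\\ \mathsf M\big(\sqrt p,\sqrt{x^2-\rho^2}\big),&\rho<|x|<c+d.\end{cases} \tag{10}$$
So $f$ increases on $[0,\rho)$ and decreases beyond $\rho$.

Write $f$ as the integral of the indicators of its superlevel sets. Each such set is either a centred interval or a pair $\pm(x_1,x_2)$ with $0\le x_1<\rho<x_2\le c+d$. The midpoints have modulus at most $c$, which proves the first assertion.

Now let $d\ge c/4$, so that $\rho^2\le\frac9{16}p$. Consider a pair of intervals and put $w=\rho^2-x_1^2$. Since $w\le\frac9{16}p$,
$$\sqrt{p+w}+\sqrt w\le\sqrt p+\tfrac43\sqrt w,\qquad(p+w)w\le\tfrac{16}9pw .$$
These compare the arithmetic and the geometric means of two pairs of numbers. One step of the iteration defining $\mathsf M$ then gives
$$\mathsf M(\sqrt{p+w},\sqrt w)\le\mathsf M\big(\sqrt p,\tfrac43\sqrt w\big).$$
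By (10), $x_2^2-\rho^2\le\frac{16}9w$, that is, $16x_1^2+9x_2^2\le25\rho^2$. The Cauchy–Schwarz inequality gives $x_1+x_2\le\frac{25}{12}\rho$. ∎

**Lemma 6.** *Let $X=\sum_{k=1}^mc_k\cos\theta_k$ with $1=c_1\ge\dots\ge c_m>0$.*

*(i) $X\in\mathcal C(\frac{31}{30})$.*

*(ii) The law of $X$ is a mixture of laws in $\mathcal C(\frac9{20})$ and of laws of $\cos\theta+Y$, where $Y\in\mathcal C(\frac7{12})$ is independent of $\theta$.*

*Proof.* We use induction on $m$; the case $m=1$ is trivial.

Conditioned on their relative phase, the last two terms form one sinusoid of amplitude at most $c_{m-1}+c_m$. If this sum is at most $1$, the induction hypothesis applies. We may therefore assume that $c_{m-1}+c_m>1$. In particular, $c_{m-1}>\frac12$.

*Case 1: $c_m\ge c_{m-1}/4$.* Then $c_m>\frac15$, and both parts of Lemma 5 apply to every consecutive pair. Consider two ways of pairing the terms.

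- Pairing $(1,2),(3,4),\dots$ gives $X\in\mathcal C(L_1)$.
- Pairing $(2,3),(4,5),\dots$ gives $X-\cos\theta_1\in\mathcal C(L_2)$.

Each difference $c_k-c_{k+1}$ occurs in exactly one of the two pairings. The last term is left unpaired in exactly one of them, where it contributes $c_m$. Hence
$$L_1+L_2=\tfrac{25}{24}(1-c_m)+c_m<\tfrac{31}{30}=\tfrac9{20}+\tfrac7{12}.$$
This gives (i). It also forces $L_1\le\frac9{20}$ or $L_2\le\frac7{12}$, which gives (ii).

*Case 2: $c_m<c_{m-1}/4$.* Put $\gamma=1-c_{m-1}$. Then $\gamma<c_m<(1-\gamma)/4$, so $\gamma<\frac15$. Pair the first $m-1$ terms consecutively, setting the first term aside if $m$ is even. These pairs, together with the last term, belong to $\mathcal C(L)$ with
$$L\le\tfrac{25}{24}\gamma+\tfrac14(1-\gamma)<\tfrac{49}{120}<\tfrac9{20}.$$
This proves (ii), and it proves (i) for odd $m$.

For even $m$, pair all the terms and apply the first assertion of Lemma 5 to the last pair. The resulting bound is $\frac{25}{24}\gamma+1-\gamma<\frac{31}{30}$. ∎

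### 3.5 Proof of Theorem 1

It remains to prove (7), which is immediate if $X=0$. Otherwise let $c=\max_{k\ge3}|A_k|\le1$, and apply Lemma 6 to $X/c$. Let $V$ be uniform on $[-x,x]$ and independent of $X$. Since $h$ is odd and $X$ is symmetric,
$$\langle h(x+X)\rangle=\tfrac12\langle h(X+x)-h(X-x)\rangle=x\,\langle h'(X+V)\rangle .$$
Adding $V$ preserves each class $\mathcal C(L)$ and removes point masses. As $h'$ is bounded below, its average can be computed separately on each component of a mixture.

If $a>3.1$, then $X+V\in\mathcal C(\frac{31}{30})$ and $\frac{31}{30}<\frac\delta2$. By Lemma 2(iii), every component gives a non-negative average.

If $a\le3.1$, use Lemma 6(ii). Components in $\mathcal C(\frac9{20}c)$ give non-negative averages by Lemma 2(iii). The remaining components consist of $c\cos\theta$ plus a uniform variable whose midpoint has modulus at most $\frac7{12}c$. They give non-negative averages by Lemma 4. ∎

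## 4. Escape from a periodic attractor

### 4.1 The attractors and their basins

*Proof of Theorem 2.* Because $g'>0$, the function $H$ is strictly convex. Thus $\nabla^2U\le\mathbf 1$, and one step of (1) lowers $U$ by at least $\tau(1-\frac\tau2)|\nabla U|^2$. Also, $U\to\infty$ at infinity. So every orbit of the map or of the flow is bounded, its limit points are fixed points, and $U$ is constant on them.

The dynamics preserves the signs of the amplitudes. It also preserves their order by modulus, including ties. For the flow, this follows from symmetry and uniqueness of solutions. For the map, use symmetry together with
$$(\partial_jH-\partial_kH)(A_j-A_k)>0\qquad(A_j\ne A_k),$$
which follows from strict convexity by comparing $A$ with its transposed copy. In particular, an orbit with a tie for the largest modulus cannot converge to a pure state.

Now start with $A_1>A_2\ge|A_k|$ for all $k\ge3$, and $A_2\ge0$. By Theorem 1, the ratio $A_2/A_1$ never increases. A limit point with $A_2>0$ would therefore have $A_1>A_2$ and $\lambda G_1=\lambda G_2=1$, contradicting Theorem 1. So the only possible limit points are $P$ and $0$.

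Since $U(P)<U(0)$, only one of these occurs. Convergence to $0$ is impossible, because every non-zero amplitude grows near $0$. This identifies the basins.

At $P$ the Hessian is diagonal. Its entries are $-\lambda A_*\partial_1G_1>0$ and $1-\lambda G_k=\lambda A_*^2S>0$ for $k\ge2$. At the origin it is $(1-\lambda)\mathbf 1$.

Any other fixed point that is not pure has a tie for the largest modulus, say $A_1=A_2>0$. By Theorem 1,
$$(\partial_1-\partial_2)U=(A_1-A_2)\big[1-\lambda G_1-\lambda A_2(A_1+A_2)S\big].$$
At the fixed point $\lambda G_1=1$. By symmetry, $e_1-e_2$ is an eigenvector of the Hessian, and its eigenvalue is
$$-2\lambda A_1^2S=-\omega<0. \tag{11}$$
∎

### 4.2 The saddle points

*Proof of Theorem 3(a).* The flow preserves $\partial D$, so every $Z\in\Sigma$ is a fixed point. It is not the origin, which is a strict local maximum of $U$.

Suppose three coordinates of $Z$ had maximal modulus, say $Z_1=Z_2=Z_3$. By (11), the vector $e_1+e_2-2e_3$ would be an eigenvector with eigenvalue $-\omega$. A small step in that direction would stay in $\partial D$ and lower $U$, which is impossible.

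Thus exactly two coordinates are maximal, say $Z_1=Z_2$. Near $Z$, the boundary $\partial D$ is the hyperplane $A_1=A_2$. The Hessian is non-negative on this hyperplane, since $Z$ is a minimizer there. So $-\omega(Z)$ is its only negative eigenvalue.

The unstable manifold is a curve tangent to $e_1-e_2$. Its branches enter the basins of $A_*e_1$ and $A_*e_2$, and converge to those states. In particular, $\Delta>0$.

The Freidlin–Wentzell action [18] of a path from $P$ to $y\in\partial D$ is
$$\tfrac12\int|\dot A+\nabla U|^2dt=2[U(y)-U(P)]+\tfrac12\int|\dot A-\nabla U|^2dt\ge2\Delta .$$
Equality holds on the reversed branch. ∎

### 4.3 The MFPT

*Proof of Theorem 3(b).* Let $t(A)$ be the mean exit time from $D$, so that $T=t(P)$. It satisfies
$$\tfrac\epsilon2\nabla^2t-\nabla U\cdot\nabla t=-1\ \text{ in }D,\qquad t=0\ \text{ on }\partial D .$$
Let $\mu$ be the probability measure on $D$ proportional to $e^{-2U/\epsilon}dA$. It concentrates at $P$. Put $\bar t=\int t\,d\mu$ and $\mathcal E(f)=\frac\epsilon2\int|\nabla f|^2d\mu$. The Dirichlet principle gives
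$$1/\bar t=\min\Big\{\mathcal E(f):\ f|_{\partial D}=0,\ \int f\,d\mu=1\Big\},$$
with minimizer $v=t/\bar t$.

Let $1/\Gamma$ denote the quotient in (4). The integral $\int_{\partial D}\sqrt\omega\,e^{-2(U-U_\Sigma)/\epsilon}dy$ lies between $C^{-1}\epsilon^{(n-1)/2}$ and $C$. Hence $\epsilon\ln\Gamma\to-2\Delta$.

Fix a small $\eta>0$, and let $N=\{y\in\partial D:U(y)<U_\Sigma+\eta^3\}$. By part (a), $N$ stays away from the corners of $\partial D$. Let $\nu$ be the inward unit normal. By reflection symmetry and (11), uniformly for $y\in N$ and $0\le x\le\eta$,
$$U(y+x\nu)=U(y)-\tfrac12\big(\omega(y)+o_\eta(1)\big)x^2. \tag{12}$$
In what follows, $\epsilon\to0$ is taken first and $\eta\to0$ afterwards.

*Upper bound on $1/\bar t$.* Let $x(A)$ be the distance to $\partial D$. Extend $\omega(y)$ constantly along the normals over $N$, and then to a Lipschitz function $\hat\omega$ on $D$ bounded between positive constants. Use the trial function
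$$f=\min\Big\{1,\ \frac{\operatorname{erf}(x\sqrt{\hat\omega/\epsilon})}{\operatorname{erf}(\eta'\sqrt{\hat\omega/\epsilon})}\Big\}.$$
Choose $\eta'<\eta$ so small that $U\ge U_\Sigma+\eta^3/2$ in the part of the layer $x\le\eta'$ that does not lie over $N$. That part contributes negligibly to $\mathcal E(f)$.

Over $N$ the normal derivative dominates. By (12), the integral along each normal is asymptotic to
$$\frac\epsilon2\cdot\frac{4\omega}{\pi\epsilon}\,e^{-2U(y)/\epsilon}\int_0^\infty e^{-\omega x^2/\epsilon}dx=\sqrt{\frac{\epsilon\omega}\pi}\;e^{-2U(y)/\epsilon}.$$
Since $\int f\,d\mu\to1$, we obtain $1/\bar t\le(1+o(1))\Gamma$.

*The minimizer is almost constant in the well.* By Theorem 2, the open set $D\cap\{U<U_\Sigma\}$ is connected. Choose a smooth connected domain $\Omega$, compactly contained in this set, that contains a closed ball $\mathcal B$ around $P$ and the closure of $\{y+\eta\nu:y\in N\}$. This is possible by (12).

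We have $\mathcal E(v)\le e^{-(2\Delta-o(1))/\epsilon}$ and $\sup_\Omega U<U_\Sigma$. So the unweighted integral $\int_\Omega|\nabla v|^2dA$ is exponentially small. By the Poincaré inequality, $v$ is exponentially close in $H^1(\Omega)$ to a constant $\bar v$.

Interior elliptic estimates on balls of radius $\epsilon$ lose only powers of $\epsilon$. Hence $\sup_{\mathcal B}|v-\bar v|$ is exponentially small too. Since $\int v\,d\mu=1$ and $\mu(\mathcal B)\to1$, it follows that $\bar v\le1+o(1)$.

For the reverse inequality, let $t_{\mathcal B}(A)$ be the mean time to reach $\mathcal B\cup\partial D$. Take a large ball around the origin. From each of its points in $D$, there is a path of uniformly bounded duration and action below $\Delta/2$ that enters the interior of $\mathcal B$ or leaves $\overline D$. Points very near $\partial D$ can cross it directly. The other points form a compact subset of the basin of $P$, and can follow the flow.

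The uniform large deviation lower bound [18] gives each such attempt probability at least $e^{-2\Delta/(3\epsilon)}$. Since $\nabla U(A)-A$ is bounded, the mean time to enter the large ball from $A$ is $O(1+|A|^2)$, and the mean time between attempts is bounded. Therefore, for small $\epsilon$,
$$t_{\mathcal B}(A)\le e^{\Delta/\epsilon}(1+|A|^2).$$
The strong Markov property gives $t\le t_{\mathcal B}+\sup_{\mathcal B}t$. Integrating against $\mu$ and dividing by $\bar t$ yields $1\le\bar v+o(1)$. Thus $\bar v\to1$, and $T=(1+o(1))\bar t$.

*Lower bound on $1/\bar t$.* The Cauchy–Schwarz inequality along the normals gives
$$\mathcal E(v)\int_De^{-2U/\epsilon}dA\ \ge\ \frac\epsilon2\int_N\frac{v(y+\eta\nu)^2}{\int_0^\eta e^{2U(y+x\nu)/\epsilon}dx}\,dy .$$
By the trace theorem, $v(y+\eta\nu)-\bar v$ is exponentially small in $L^2(N)$. The integral of $e^{-2(U-U_\Sigma)/\epsilon}$ over $N$ is at least a power of $\epsilon$, so $v$ may be replaced by $\bar v$. Equation (12) now gives $1/\bar t\ge(1-o(1))\Gamma$, which proves (4). ∎

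### 4.4 Weak and strong non-linearity

*Proof of Theorem 4.* (a) Formula (3), applied to any pair of modes, gives
$$|S+g'''(0)/8|\le C|A|,$$
with $C$ independent of $n$. So at a fixed point of sufficiently small norm, all non-zero amplitudes have the same modulus. By Theorem 3(a), such a point of $\Sigma$ has exactly two non-zero amplitudes.

It remains to bound $|A|$ uniformly in $n$. At a non-zero fixed point,
$$\lambda\langle ug(u)\rangle=\tfrac12|A|^2=\langle u^2\rangle .$$
Since $\langle u^4\rangle\le3\langle u^2\rangle^2$, the Paley–Zygmund inequality gives $\Pr(|u|\ge|A|/2)\ge\frac1{12}$. The function $1-g(x)/x$ increases strictly with $|x|$, so
$$1-\frac1\lambda=\frac{\langle u^2(1-g(u)/u)\rangle}{\langle u^2\rangle}\ge\frac1{24}\Big(1-\frac{g(|A|/2)}{|A|/2}\Big).$$
Hence $|A|\to0$ as $\lambda\downarrow1$, uniformly in $n$.

(b) Consider a fixed point $(a,a,0,\dots,0)$ with $a>0$. The condition $\lambda G_1=1$ forces $a\to\infty$ as $\lambda\to\infty$. On the one hand, $aG_1\le2\sup g$. On the other hand,
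$$aG_3=a\langle g'(u)\rangle=\int g'(x)f(x/a)\,dx,$$
where $f$ is the density of $\cos\theta_1+\cos\theta_2$. By (10), $f$ diverges at $0$, so $aG_3\to\infty$.

For large $\lambda$, therefore, $\partial_3^2U=1-\lambda G_3<0$ at this point. The direction $e_3$ lies in $\partial D$, so the point is not in $\Sigma$. The saddle that determines the two-mode barrier is such a point, and so $\Delta$ is strictly below that barrier. ∎

### 4.5 Unequal gains

Replace $\lambda$ in (1) by $\lambda_k>1$. The potential becomes $\tilde U=\sum_kA_k^2/(2\lambda_k)-2H$, and it decreases along orbits as before.

**Proposition 5.**

*(a) If $\lambda_1\ge\lambda_k$ for all $k$, every orbit starting in $D$ converges to the positive pure state of mode 1.*

*(b) Fix $g$, $n$ and $\lambda>1$. If all $\lambda_k$ are sufficiently close to $\lambda$, the $2n$ pure states are the only local minima of $\tilde U$.*

*(c) There are a sigmoid and gains $\lambda_1,\lambda_2>1$ for which $\tilde U$ has a non-degenerate minimum with both amplitudes non-zero.*

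*Proof.* (a) Lowering the gains of the other modes from $\lambda_1$ only lowers their amplitudes after one step. So $\max_{k\ge2}|A_k|/A_1$ never increases. The rest of the argument in section 4.1 applies, since $\lambda_1G_1>\lambda_kG_k$ for the second strongest mode $k$.

(b) By compactness, the fixed points for nearby gains lie close to those for equal gains. Near each pure state there is exactly one, by non-degeneracy, and it is the perturbed pure state. Near the remaining fixed points, the Hessian keeps a negative eigenvalue.

(c) Regard $H$ as a smooth function of $I_k=A_k^2$. At $(I_1,I_2)=(1,0)$ its second derivatives are
$$H_{11}=\tfrac14\langle g''(\cos\theta)\cos\theta\sin^2\theta\rangle<0,\qquad H_{12}=\tfrac18\langle g''(\cos\theta)\cos\theta\rangle,\qquad H_{22}=\tfrac1{32}\langle g'''(\cos\theta)\rangle .$$
Add to $\tanh$ the odd function that equals $\eta\kappa^{-2}\chi(x)\cos\kappa(x-1)$ for $x>0$. Here $\chi$ is a smooth bump supported in $[\frac12,\frac32]$ with $\chi(1)=1$. For a small fixed $\eta>0$ and large $\kappa$, the sum is a sigmoid.

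As $\kappa\to\infty$, the changes in $H_{11}$ and $H_{12}$ tend to zero. The end point $\cos\theta=1$ gives $H_{22}\sim-C\sqrt\kappa$ with $C>0$. So for large $\kappa$ the Hessian of $H$ in $I$ is negative definite at $(1,0)$, and hence at $(1,I_2)$ for small $I_2>0$. Choosing $\lambda_k=1/G_k$ at this point makes it a non-degenerate minimum of $\tilde U$. ∎

## 5. Discussion

For modes of equal gain, the picture drawn in [1] from the cubic equations holds for the full non-linearity and any number of modes. There are no mixed attractors in which an escape could pause, and the lowest saddles join two pure states directly. The estimate in [1] has the form $(C/\tau)\exp(2\tau\Delta/\operatorname{Var}\xi)$, where $\xi$ is the noise per step. For non-degenerate saddles this agrees with (4), once time is counted in steps and $\operatorname{Var}\xi=\tau\epsilon$.

What changes at high gain is the position of the valley. Two equal sinusoids spend much of their time nearly cancelling each other, and there the sigmoid is steep. A third mode is amplified during those intervals and lowers the barrier. A two-mode model then overestimates the MFPT by a factor exponential in $1/\epsilon$. This also shows that Theorem 1 cannot be extended to arbitrary pairs of modes.

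The same potential occurs in associative memory. Consider $N$ Ising spins with couplings $J_{ij}=\frac2N\sum_k\cos(\theta_i^k-\theta_j^k)$ and independent uniform angles. Such a network stores $n$ ring attractors; related models are studied in [20]. For fixed $n$ and $N\to\infty$, its mean-field free energy at inverse temperature $\lambda$ is, up to constants, $U$ with $g=\tanh$. Theorem 2 shows that it has no stable mixture of rings at any positive temperature, in contrast with the Hopfield model.

Formula (4) is proved for the Langevin limit of the amplitude equations. Finite steps, noise in the phases and resonant frequencies are not covered by it. It also remains open whether a particular sigmoid such as $\tanh$ can support a stable mixed state when the gains differ widely. By Proposition 5(c), concavity alone cannot rule this out.

## References

1. A. Priel, Mean first passage time in periodic attractors, arXiv preprint (March 2006).
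2. A. Priel, I. Kanter and D. A. Kessler, Noisy time series generation by feed-forward networks, *J. Phys. A* **31** (1998) 1189; arXiv:cond-mat/9803267.
3. I. Kanter, D. A. Kessler, A. Priel and E. Eisenstein, Analytical study of time series generation by feed-forward networks, *Phys. Rev. Lett.* **75** (1995) 2614.
4. B. van der Pol, On oscillation hysteresis in a triode generator with two degrees of freedom, *Phil. Mag.* **43** (1922) 700.
5. W. E. Lamb, Theory of an optical maser, *Phys. Rev.* **134** (1964) A1429.
6. G. Margiani, O. Ameye, O. Zilberberg and A. Eichler, Activated switching between coexisting limit cycles, arXiv:2608.19060.
7. N. G. Berloff, Attractor-keyed memory, arXiv:2603.17049.
8. D. J. Amit, H. Gutfreund and H. Sompolinsky, Spin-glass models of neural networks, *Phys. Rev. A* **32** (1985) 1007.
9. V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.
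10. Y. Roudi and A. Treves, Disappearance of spurious states in analog associative memories, arXiv:cond-mat/0302029.
11. F. Nicoletti, F. D'Amico and M. Negri, Statistical mechanics of vector Hopfield network near and above saturation, arXiv:2507.02586.
12. A. Gelb and W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*, McGraw-Hill, 1968.
13. W. Sollfrey, *Hard Limiting of Three and Four Sinusoidal Signals*, RAND memorandum RM-4653, 1965.
14. R. Latała and K. Oleszkiewicz, A note on sums of independent uniformly distributed random variables, *Colloq. Math.* **68** (1995) 197.
15. A. Eskenazis, P. Nayar and T. Tkocz, Sharp comparison of moments and the log-concave moment problem, arXiv:1801.07597.
16. A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, Metastability in reversible diffusion processes I, *J. Eur. Math. Soc.* **6** (2004) 399.
17. N. Berglund and B. Gentz, The Eyring–Kramers law for potentials with nonquadratic saddles, *Markov Process. Related Fields* **16** (2010) 549.
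18. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
19. P. F. Byrd and M. D. Friedman, *Handbook of Elliptic Integrals for Engineers and Scientists*, 2nd ed., Springer, 1971.
20. R. Monasson and S. Rosay, Transitions between spatial attractors in place-cell models, *Phys. Rev. Lett.* **115** (2015) 098101.
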